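\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\de}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\MM}{\mathscr{M}}
\newcommand{\rmC}{\mathrm{C}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A Short Proof of Well-Posedness for\\
Spatially Inhomogeneous Evolutionary Games}
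\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ambrosio, Fornasier, Morandotti, and Savar\'e proved that the mean-field
replicator dynamics of spatially distributed players is well posed, and that its
Lagrangian and Eulerian formulations agree. We give a short self-contained proof
under the same assumptions.

The Lagrangian solution is read off from one ordinary differential equation in a
convex set of maps, with no fixed point argument in a space of measures. For
Eulerian solutions, an explicit test function shows that every solution of a
continuity equation in a separable Banach space agrees to first order with the
forward Euler step. Uniqueness follows without the superposition principle and
without differentiating the flow. The same argument applies to signed measures,
where it removes a $\rmC^1$ assumption on the data.
\end{abstract}

\tableofcontents

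\section{Introduction}

\subsection{Replicator dynamics for moving players}

The replicator equation is the basic dynamical model of evolutionary game theory:
the frequency of a strategy grows at a rate equal to the excess of its payoff over
the average one \cite{HS}. Ambrosio, Fornasier, Morandotti, and Savar\'e
\cite{AFMS} coupled this mechanism with motion in space. In their model the pure
strategies form a compact metric space $U$, and a player is a pair $y=(x,\sigma)$
in
\[
C\coloneqq\R^d\times\PP(U),
\]
made of a position and a mixed strategy. The data are two Lipschitz maps, a
velocity $e\colon\R^d\times U\to\R^d$ and a payoff
$J\colon(\R^d\times U)^2\to\R$. When $y$ meets $y'=(x',\sigma')$, the excess
payoff of the pure strategy $u$ is
\begin{equation}\label{eq:Delta}
\Delta_{y,y'}(u)\coloneqq\int_U\int_U
\big[J(x,u,x',u')-J(x,w,x',u')\big]\,\de\sigma(w)\,\de\sigma'(u').
\end{equation}
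In a population distributed according to $\Sigma\in\PP(C)$, the state $y$ has
velocity
\begin{equation}\label{eq:fb}
b_\Sigma(y)\coloneqq\int_C f(y,y')\,\de\Sigma(y'),\qquad
f(y,y')\coloneqq\Big(\int_U e(x,u)\,\de\sigma(u),\ \Delta_{y,y'}\,\sigma\Big).
\end{equation}
The population then obeys the master equation
\begin{equation}\label{eq:master}
\partial_t\Sigma_t+\operatorname{div}(b_{\Sigma_t}\Sigma_t)=0,\qquad
\Sigma_0=\bar\Sigma.
\end{equation}
One may ask that $\Sigma_t$ be the image of $\bar\Sigma$ under the flow of
$b_{\Sigma_t}$ (Lagrangian solutions), or only that \eqref{eq:master} hold
against smooth test functions (Eulerian solutions). The main theorem of
\cite{AFMS}, Theorem~3.2 there, gives existence, uniqueness, regularity, and
stability of Lagrangian solutions. It is complemented by
\cite[Theorem~5.3]{AFMS}, by which there are no other Eulerian solutions. We
prove both statements in full; see Theorem~\ref{thm:main}.

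\subsection{Outline of the argument}

There are two difficulties. The convex set $C$ has empty interior in the ambient
Banach space $Y$, and $Y$ is in general infinite dimensional, so that the usual
mollification of the vector field is not available.

For the first, note that $\Delta$ is bounded even when $J$ is not. Hence one step
size $\theta>0$ gives $y+\theta f(y,y')\in C$ for \emph{all} $y,y'\in C$. This
uniform property passes to the equation
\begin{equation}\label{eq:lift}
\dot Z_t(y)=\int_C f\big(Z_t(y),Z_t(y')\big)\,\de\bar\Sigma(y'),\qquad Z_0=\id,
\end{equation}
for a map $Z_t\colon C\to C$. A Picard iteration solves it, and
$\Sigma_t\coloneqq(Z_t)_\#\bar\Sigma$ is a Lagrangian solution.

For the second, let $\mu$ solve a continuity equation with velocity $b$, and test
it on $[t,t+h]$ with
\[
(s,y)\mapsto\phi\big(y+(t+h-s)\beta_s(y)\big),
\]
where $\beta$ is any smooth field close to $b$ in $L^1$. The derivatives of
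$\beta$ contribute only $o(h)$, so they need no uniform bound if we let $h\to0$
before $\beta\to b$. We obtain
\begin{equation}\label{eq:tangent}
W_1\big(\mu_{t+h},(\id+hb_t)_\#\mu_t\big)=o(h)\quad\text{as $h\downarrow0$, for
a.e.\ $t$.}
\end{equation}
The Euler step $\Sigma\mapsto(\id+hb_\Sigma)_\#\Sigma$ expands $W_1$ by a factor
at most $1+2Lh$, with $L=\Lip(f)$, and uniqueness follows.

\subsection{Comparison with earlier proofs}

The later treatments of this model known to us keep the architecture of
\cite{AFMS}. The variants in \cite{MS,BFS} build on its abstract results, and the
stochastic version in \cite{BM} again solves an auxiliary problem with a frozen
law and then finds the law by a second fixed point. The differences, and our
debts, are as follows.

\begin{itemize}
\item For Lagrangian solutions, \cite{AFMS} quotes an invariance theorem of
Brezis \cite[Sect.~I.3]{Brezis}, builds flows for boundedly supported curves of
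measures, proves a list of a priori estimates, removes the restriction on the
support, and runs a contraction in $\rmC([0,T];\PP_1(C))$. Here
Lemma~\ref{le:ode} and \eqref{eq:lift} replace these steps. The tools are
classical. The integrating factor in Lemma~\ref{le:ode} is Brezis's. Equation
\eqref{eq:lift}, in a space of maps with linear growth, is the mean-field
characteristic flow as presented in $\R^d$ by Golse
\cite[Theorem~1.3.2]{Golse}. The coupling argument of Section~\ref{sec:stab} is
Dobrushin's \cite{Dobrushin}. Our contribution to this part is the observation
that, with a uniform $\theta$, these tools suffice.

\item For Eulerian solutions, \cite{AFMS} has two proofs. One derives a
superposition principle in Banach spaces from that of Ambrosio and Trevisan in
$\R^\infty$ \cite{AT}. The other, by duality, allows signed measures, but it
needs data of class $\rmC^1$ in $x$, a differential calculus on convex sets, the
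differentiability of the flow, and a measurable selection theorem. Formula
\eqref{eq:tangent} replaces both proofs.

\item An expansion like \eqref{eq:tangent} is known for $W_p$ with $p>1$,
probability measures on a Hilbert space, and the velocity of minimal norm
\cite[Proposition~8.4.6]{AGS}. Deducing uniqueness from first-order agreement
with a Lipschitz scheme is a familiar principle, see \cite{Aubin,Bressan}, and
time discretizations of nonlocal transport in $\R^d$ are studied in \cite{PR}.
For signed measures in $\R^d$, see \cite{PRT,BDR}. We have not found
\eqref{eq:tangent} in the literature in the generality of
Proposition~\ref{pr:tangent}, nor the proof given here.
\end{itemize}

No result of \cite{AFMS} is used. We rely only on textbook facts, such as the
contraction principle, Gronwall's lemma, Kantorovich duality, and basic Bochner
integration.

\section{Preliminaries}

\subsection{Notation and distances between measures}

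We write $\MM(X)$ and $\PP(X)$ for the finite signed and the probability Borel
measures on a metric space $X$, and $\Lip_b(X)$ for the bounded Lipschitz
functions. A map is of class $\rmC^1_b$ if it is bounded and has a bounded
continuous Fr\'echet differential.

The norm $\|\varphi\|_{\Lip}\coloneqq\|\varphi\|_\infty+\Lip(\varphi)$ on
$\Lip(U)$ is submultiplicative. Its dual norm is denoted by $\|\cdot\|_\BL$, and
$F(U)$ is the closure of $\MM(U)$ in $\Lip(U)'$. On $\MM(U)=\rmC(U)'$ we have
$\|\cdot\|_\BL\le\|\cdot\|_\TV$. The BL norm metrizes weak convergence in
$\PP(U)$, which is therefore compact in $F(U)$. Thus $C$ is a closed convex
subset of the separable Banach space
\[
Y\coloneqq\R^d\times F(U),\qquad \|(x,\sigma)\|\coloneqq|x|+\|\sigma\|_\BL.
\]
Put $\gamma\coloneqq1+\diam U$. Subtracting from $g\in\Lip(U)$ one of its values,
we see that
\begin{equation}\label{eq:BL}
\Big|\int_U g\,\de(\sigma_1-\sigma_2)\Big|\le
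\gamma\Lip(g)\,\|\sigma_1-\sigma_2\|_\BL
\qquad\text{for }\sigma_1,\sigma_2\in\PP(U).
\end{equation}

Let $\omega(y)\coloneqq1+\|y\|$, and let $\PP_1(C)$ be the set of
$\Sigma\in\PP(C)$ with $\int\omega\,\de\Sigma<\infty$. Measures on $C$ are also
regarded as measures on $Y$. The formula
\begin{equation}\label{eq:W}
W_1(\mu,\nu)\coloneqq\sup\Big\{\int_Y\phi\,\de(\mu-\nu):\
\phi\in\Lip_b(Y),\ \Lip(\phi)\le1\Big\}
\end{equation}
defines a possibly infinite distance on $\MM(Y)$. On $\PP_1(C)$, by Kantorovich
duality, it equals the infimum of $\int\|y_1-y_2\|\,\de\Pi$ over the couplings
$\Pi$ of $\mu$ and $\nu$. If $\mu,\nu\in\MM(C)$ integrate $\omega$ and are at
finite distance, and $g$ is a Lipschitz map from $C$ to a Banach space, then
\begin{equation}\label{eq:KR}
\Big\|\int_C g\,\de(\mu-\nu)\Big\|\le\Lip(g)\,W_1(\mu,\nu).
\end{equation}
To see this, compose $g$ with a functional of norm one, extend the result to $Y$
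with the same Lipschitz constant, and truncate it.

\subsection{ODEs in convex sets}

\begin{lemma}\label{le:ode}
Let $K$ be a closed convex subset of a Banach space $E$, and let
$A\colon[s,T]\times K\to E$ be continuous, and $\ell$-Lipschitz in the second
variable. Assume that, for some $\theta>0$, the map
$G(t,c)\coloneqq c+\theta A(t,c)$ takes values in $K$. Then for each $\bar c\in K$
there is exactly one $\rmC^1$ curve $c\colon[s,T]\to K$ with $\dot c_t=A(t,c_t)$
and $c_s=\bar c$.
\end{lemma}

\begin{proof}
The equation reads $\theta\dot c_t+c_t=G(t,c_t)$, so its solutions are the fixed
points in $\rmC([s,T];K)$ of
\[
(\mathcal Tc)_t\coloneqq\ee^{-(t-s)/\theta}\,\bar c
+\frac1\theta\int_s^t\ee^{-(t-r)/\theta}\,G(r,c_r)\,\de r.
\]
The right-hand side is an average of points of $K$, hence lies in $K$. With
$\lambda\coloneqq\ell+1/\theta$ we have
$\|(\mathcal Tc)_t-(\mathcal Tc')_t\|\le\lambda\int_s^t\|c_r-c'_r\|\,\de r$.
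Thus $\mathcal T$ is a $\frac12$-contraction of $\rmC([s,T];K)$ for the complete
distance $\max_t\ee^{-2\lambda t}\|c_t-c'_t\|$.
\end{proof}

\section{The mean-field model}

\subsection{Structure of the interaction}

Let $L_e$ and $L_J$ be the Lipschitz constants of $e$ and $J$, and set
\[
\kappa\coloneqq L_J\diam U,\qquad\theta\coloneqq\frac1{1+\kappa},\qquad
L\coloneqq\gamma(L_e+3L_J).
\]

\begin{proposition}\label{pr:f}
For all choices of points in $C$,
\begin{gather}
\|f(y_1,y_1')-f(y_2,y_2')\|\le L\big(\|y_1-y_2\|+\|y_1'-y_2'\|\big),
\label{eq:H1}\\
y+\theta f(y,y')\in C.\label{eq:H2}
\end{gather}
\end{proposition}

\begin{proof}
From \eqref{eq:Delta} we read
\begin{equation}\label{eq:Dbounds}
\|\Delta_{y,y'}\|_\infty\le\kappa,\qquad\Lip(\Delta_{y,y'})\le L_J,\qquad
\int_U\Delta_{y,y'}\,\de\sigma=0.
\end{equation}
Hence $(1+\theta\Delta_{y,y'})\sigma\in\PP(U)$, which is \eqref{eq:H2}.

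Write $\Delta_i\coloneqq\Delta_{y_i,y_i'}$ and
$r\coloneqq\|y_1-y_2\|+\|y_1'-y_2'\|$. The integrand in \eqref{eq:Delta} is
$2L_J$-Lipschitz in each of $x,w,x',u'$. Changing $x,\sigma,x',\sigma'$ one at a
time and using \eqref{eq:BL}, we get
\begin{equation}\label{eq:Dlip}
\|\Delta_1-\Delta_2\|_\infty\le2\gamma L_J\,r.
\end{equation}
In the same way, the first component of $f$, paired with any unit vector of
$\R^d$, varies by at most $\gamma L_e\,r$. For the second component we write
$\Delta_1\sigma_1-\Delta_2\sigma_2
=(\Delta_1-\Delta_2)\sigma_1+\Delta_2(\sigma_1-\sigma_2)$. Since
$\|\Delta_2\|_{\Lip}\le\gamma L_J$ by \eqref{eq:Dbounds},
\[
\|\Delta_1\sigma_1-\Delta_2\sigma_2\|_\BL\le
\|\Delta_1-\Delta_2\|_\infty+\|\Delta_2\|_{\Lip}\|\sigma_1-\sigma_2\|_\BL
\le3\gamma L_J\,r.\qedhere
\]
\end{proof}

\begin{remark}
The norm in \eqref{eq:Dlip} cannot be replaced by $\|\cdot\|_{\Lip}$. Take
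$U=[0,1]$, $J=|u-u'|$, $\sigma_1'=\delta_0$, $\sigma_2'=\delta_\varepsilon$, and
the other arguments equal: then $\Lip(\Delta_1-\Delta_2)=2$, while
$r\le\varepsilon$. A bound of that stronger kind is used for the term $I'$ in the
proof of \cite[Proposition~3.5]{AFMS} (arXiv version). The argument above shows
that it is not needed.
\end{remark}

Averaging \eqref{eq:H1} and \eqref{eq:H2}, and using \eqref{eq:KR}, we find for
$\Sigma,\Lambda\in\PP_1(C)$ and $y,z\in C$
\begin{equation}\label{eq:b}
\|b_\Sigma(y)-b_\Lambda(z)\|\le L\|y-z\|+L\,W_1(\Sigma,\Lambda),\qquad
y+\theta b_\Sigma(y)\in C.
\end{equation}

\subsection{Lagrangian and Eulerian solutions}

Let $\Sigma\in\rmC([0,T];(\PP_1(C),W_1))$. By \eqref{eq:b} and
Lemma~\ref{le:ode}, for each $s\in[0,T]$ and $y\in C$ the problem
\begin{equation}\label{eq:char}
\dot y_t=b_{\Sigma_t}(y_t)\quad\text{in }[s,T],\qquad y_s=y,
\end{equation}
has a unique $C$-valued solution $y_t\eqqcolon\bY_\Sigma(t,s,y)$. By Gronwall's
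lemma, $\bY_\Sigma(t,s,\cdot)$ is $\ee^{L(t-s)}$-Lipschitz.

We say that a curve of measures $\mu$ solves the continuity equation with
velocity $b$ if
\begin{equation}\label{eq:weak}
\int\Phi(t,\cdot)\,\de\mu_t-\int\Phi(0,\cdot)\,\de\mu_0
=\int_0^t\!\int\big(\partial_s\Phi+\rmD\Phi(b_s)\big)\,\de\mu_s\,\de s
\end{equation}
for all $t\in[0,T]$ and $\Phi\in\rmC^1_b([0,T]\times Y)$.

\begin{definition}[{\cite[Definition~3.1]{AFMS}}]
A curve $\Sigma\in\rmC([0,T];(\PP_1(C),W_1))$ with $\Sigma_0=\bar\Sigma$ is a
\emph{Lagrangian solution} if $\Sigma_t=\bY_\Sigma(t,0,\cdot)_\#\bar\Sigma$ for
all $t$. It is an \emph{Eulerian solution} if it solves the continuity equation
with velocity $b_t=b_{\Sigma_t}$.
\end{definition}

\begin{theorem}[Ambrosio, Fornasier, Morandotti, Savar\'e]\label{thm:main}
Let $e$ and $J$ be Lipschitz.
\begin{itemize}
\item[(i)] Each $\bar\Sigma\in\PP_1(C)$ is the initial datum of exactly one
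Lagrangian solution $\Sigma$.
\item[(ii)] Any two Lagrangian solutions satisfy
\[
W_1(\Sigma^1_t,\Sigma^2_t)\le\ee^{2Lt}\,W_1(\Sigma^1_0,\Sigma^2_0)
\qquad\text{for all }t\in[0,T].
\]
\item[(iii)] Along every trajectory $(x_t,\sigma_t)=\bY_\Sigma(t,s,y)$, the curve
$t\mapsto\sigma_t$ is of class $\rmC^1$ in $(\MM(U),\|\cdot\|_\TV)$, with
Lipschitz constant at most $L_J\diam U$.
\item[(iv)] The curve $\Sigma$ is also the unique Eulerian solution starting from
$\bar\Sigma$.
\end{itemize}
\end{theorem}

Items (i)--(iii) make up \cite[Theorem~3.2]{AFMS} and are proved in
Section~\ref{sec:lag}. Item (iv) is proved in Section~\ref{sec:eul}.

\section{Well-posedness of the Lagrangian problem}\label{sec:lag}

\subsection{Existence}\label{sec:ex}

Let $E$ be the Banach space of continuous maps $Z\colon C\to Y$ with
\[
\|Z\|_E\coloneqq\sup_{y\in C}\frac{\|Z(y)\|}{\omega(y)}<\infty,
\]
and let $K\subset E$ be the closed convex set of maps with values in $C$. For
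$Z\in K$ we have $Z_\#\bar\Sigma\in\PP_1(C)$, and we define
\[
A(Z)(y)\coloneqq b_{Z_\#\bar\Sigma}(Z(y))
=\int_Cf\big(Z(y),Z(y')\big)\,\de\bar\Sigma(y').
\]
By \eqref{eq:b}, $A(Z)\in E$ and $Z+\theta A(Z)\in K$. Put
$m\coloneqq\int\omega\,\de\bar\Sigma$. By \eqref{eq:H1} and $\omega\ge1$,
\begin{equation}\label{eq:Alip}
\begin{split}
\|A(Z)(y)-A(Z')(y)\|
&\le L\|Z-Z'\|_E\int_C\big(\omega(y)+\omega(y')\big)\,\de\bar\Sigma(y')\\
&\le2Lm\,\omega(y)\,\|Z-Z'\|_E,
\end{split}
\end{equation}
so $A$ is Lipschitz. Lemma~\ref{le:ode} gives a $\rmC^1$ curve
$Z\colon[0,T]\to K$ with $\dot Z_t=A(Z_t)$ and $Z_0=\id$.

The curve $\Sigma_t\coloneqq(Z_t)_\#\bar\Sigma$ is continuous, because
$W_1(\Sigma_t,\Sigma_s)\le m\|Z_t-Z_s\|_E$. Evaluation at $y$ is a bounded linear
map on $E$, so $t\mapsto Z_t(y)$ solves \eqref{eq:char} with $s=0$. Hence
$Z_t=\bY_\Sigma(t,0,\cdot)$, and $\Sigma$ is a Lagrangian solution.\qed

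\subsection{Stability and uniqueness}\label{sec:stab}

Let $\Sigma^1,\Sigma^2$ be Lagrangian solutions, let $\Pi$ be a coupling of their
initial data, and set
\[
q(t)\coloneqq\int_{C\times C}
\|\bY_{\Sigma^1}(t,0,y_1)-\bY_{\Sigma^2}(t,0,y_2)\|\,\de\Pi(y_1,y_2).
\]
This is the cost of a coupling of $\Sigma^1_t$ and $\Sigma^2_t$. Hence $q$ is
bounded and $W_1(\Sigma^1_t,\Sigma^2_t)\le q(t)$. By \eqref{eq:char} and
\eqref{eq:b},
\[
q(t)\le q(0)+L\int_0^t\big(q(r)+W_1(\Sigma^1_r,\Sigma^2_r)\big)\,\de r
\le q(0)+2L\int_0^tq(r)\,\de r.
\]
Thus $W_1(\Sigma^1_t,\Sigma^2_t)\le\ee^{2Lt}q(0)$. Taking the infimum over $\Pi$
proves (ii), and with it the uniqueness in (i).\qed

\subsection{Regularity in total variation}

Along a trajectory $y_t=(x_t,\sigma_t)$ we have, in $F(U)$,
\begin{equation}\label{eq:sigma}
\sigma_t-\sigma_r=\int_r^tg_\tau\sigma_\tau\,\de\tau,\qquad
g_\tau\coloneqq\int_C\Delta_{y_\tau,y'}\,\de\Sigma_\tau(y')\in\rmC(U).
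\end{equation}
Here $\|g_\tau\|_\infty\le\kappa$, and $\tau\mapsto g_\tau$ is continuous in
$\rmC(U)$ by \eqref{eq:Dlip} and \eqref{eq:KR}. Test \eqref{eq:sigma} with
Lipschitz functions bounded by $1$, which are dense in the unit ball of
$\rmC(U)$. This gives $\|\sigma_t-\sigma_r\|_\TV\le\kappa|t-r|$. It follows that
$\tau\mapsto g_\tau\sigma_\tau$ is continuous in total variation. The integral in
\eqref{eq:sigma} is then a Riemann integral in $(\MM(U),\|\cdot\|_\TV)$, and
(iii) follows.\qed

\section{Uniqueness for the Eulerian problem}\label{sec:eul}

In this section $Y$ may be any separable Banach space.

\subsection{Smooth approximation}

Statement (a) below is \cite[Lemma~2.1]{AFMS} in the case of probability
measures. We give a different proof, which also yields (b).

\begin{lemma}\label{le:smooth}
Let $X$ and $Y$ be separable Banach spaces.
\begin{itemize}
\item[(a)] The supremum in \eqref{eq:W} may be restricted to
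$\phi\in\rmC^1_b(Y)$.
\item[(b)] $\rmC^1_b(X;Y)$ is dense in $L^1(\nu;Y)$ for every finite Borel
measure $\nu\ge0$ on $X$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi\colon X\to\R$ be bounded and $1$-Lipschitz, and let $(x_i)$ be dense in
$X$. Norming functionals of the vectors $x_i-x_j$, $i,j\le n$, are the components
of a $1$-Lipschitz linear map $P_n\colon X\to(\R^{n^2},|\cdot|_\infty)$ which is
isometric on $\{x_1,\dots,x_n\}$. The function
\[
\xi\mapsto\min_{i\le n}\big(\phi(x_i)+|\xi-P_nx_i|_\infty\big)
\]
is $1$-Lipschitz and equals $\phi(x_j)$ at $P_nx_j$ for $j\le n$. Truncate it at
$\pm\|\phi\|_\infty$, mollify it at scale $1/n$, and compose it with $P_n$. The
result $\phi_n\in\rmC^1_b(X)$ is $1$-Lipschitz, bounded by $\|\phi\|_\infty$, and
within $1/n$ of $\phi$ at $x_1,\dots,x_n$. Hence $\phi_n\to\phi$ pointwise.

Dominated convergence now gives (a), on taking $X=Y$. It also gives (b), because
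simple functions are dense in $L^1(\nu;Y)$ and $\Lip_b(X)$ is dense in
$L^1(\nu)$.
\end{proof}

\subsection{Tangency to the Euler step}

A curve $t\mapsto\mu_t\in\MM(Y)$ is called weakly continuous if
$t\mapsto\int\phi\,\de\mu_t$ is continuous for each $\phi\in\Lip_b(Y)$. In that
case $t\mapsto|\mu_t|(O)$ is lower semicontinuous for every open set $O$, so that
$|\mu_t|\,\de t$ is a well-defined Borel measure on $[0,T]\times Y$.

\begin{proposition}\label{pr:tangent}
Let $\mu\colon[0,T]\to\MM(Y)$ be weakly continuous, let
$b\colon[0,T]\times Y\to Y$ be Borel, and assume that
$k(t)\coloneqq\int(1+\|b_t\|)\,\de|\mu_t|$ belongs to $L^1(0,T)$. If
\eqref{eq:weak} holds, then $W_1(\mu_s,\mu_t)\le\int_s^tk(r)\,\de r$ for
$s\le t$, and
\[
\lim_{h\downarrow0}\frac1h\,W_1\big(\mu_{t+h},(\id+hb_t)_\#\mu_t\big)=0
\qquad\text{for a.e.\ }t\in(0,T).
\]
\end{proposition}

\begin{proof}
The first claim follows from Lemma~\ref{le:smooth}(a) and \eqref{eq:weak} with
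$\Phi$ independent of time. For the second, fix $\beta\in\rmC^1_b(\R\times Y;Y)$
and put
\[
\varepsilon(s)\coloneqq\int_Y\|b_s-\beta_s\|\,\de|\mu_s|.
\]
Given $0\le t<t+h\le T$ and a $1$-Lipschitz $\phi\in\rmC^1_b(Y)$, the function
\[
\Phi(s,y)\coloneqq\phi\big(y+(t+h-s)\beta_s(y)\big)
\]
belongs to $\rmC^1_b([0,T]\times Y)$. At the endpoints of $[t,t+h]$ it satisfies
\[
\Phi(t+h,\cdot)=\phi,\qquad
|\Phi(t,\cdot)-\phi\circ(\id+hb_t)|\le h\|b_t-\beta_t\|,
\]
and for $s\in[t,t+h]$ the chain rule gives
\begin{align*}
|\partial_s\Phi+\rmD\Phi(b_s)|
&\le\big\|b_s-\beta_s+(t+h-s)\big(\partial_s\beta_s+\rmD\beta_s(b_s)\big)\big\|\\
&\le\|b_s-\beta_s\|+h\Lip(\beta)\,(1+\|b_s\|).
\end{align*}
Use \eqref{eq:weak} between $t$ and $t+h$, and take the supremum over $\phi$. By
Lemma~\ref{le:smooth}(a),
\[
\frac1h\,W_1\big(\mu_{t+h},(\id+hb_t)_\#\mu_t\big)\le
\varepsilon(t)+\frac1h\int_t^{t+h}\varepsilon(s)\,\de s
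+\Lip(\beta)\int_t^{t+h}k(s)\,\de s.
\]
For a.e.\ $t$ the right-hand side tends to $2\varepsilon(t)$ as $h\downarrow0$.
By Lemma~\ref{le:smooth}(b), applied to the measure $|\mu_t|\,\de t$, there is a
sequence of fields $\beta$ along which $\varepsilon\to0$ in $L^1(0,T)$ and, after
passing to a subsequence, almost everywhere. The left-hand side does not depend
on $\beta$, so the claim follows.
\end{proof}

\subsection{Stability and uniqueness}

Let $C\subset Y$ be closed, let $f\colon C\times C\to Y$ satisfy \eqref{eq:H1},
and put $b_\Sigma\coloneqq\int f(\cdot,y')\,\de\Sigma(y')$ as before. A
\emph{signed solution} is a weakly continuous curve $\Sigma\colon[0,T]\to\MM(C)$
with $\sup_t\int\omega\,\de|\Sigma_t|<\infty$ which solves the continuity
equation with velocity $b_{\Sigma_t}$. Every Eulerian solution is a signed
solution.

\begin{theorem}\label{thm:eul}
If $\Sigma^1,\Sigma^2$ are signed solutions with $|\Sigma^i_t|(C)\le M$ for all
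$t$, then
\[
W_1(\Sigma^1_t,\Sigma^2_t)\le\ee^{2LMt}\,W_1(\Sigma^1_0,\Sigma^2_0)
\qquad\text{for all }t\in[0,T].
\]
\end{theorem}

\begin{proof}
The fields $b^i_t\coloneqq b_{\Sigma^i_t}$ are $LM$-Lipschitz on $C$ and bounded
by a fixed multiple of $\omega$. They are Borel in $t$, since $Y$ is separable
and, by truncation, each $t\mapsto\langle z,b^i_t(y)\rangle$ with $z\in Y'$ is a
pointwise limit of continuous functions. After extending them by $0$ outside $C$,
we can apply Proposition~\ref{pr:tangent}.

Let $\delta(t)\coloneqq W_1(\Sigma^1_t,\Sigma^2_t)$. We may assume
$\delta(0)<\infty$, and then $\delta$ is finite and absolutely continuous. Fix
$t$ and $h>0$, and put $S^i\coloneqq\id+hb^i_t$. On $C$ we have
$\Lip(S^1)\le1+hLM$ and, by \eqref{eq:KR}, $\|S^1-S^2\|\le hL\delta(t)$. For a
$1$-Lipschitz $\phi\in\Lip_b(Y)$ it follows that
\begin{align*}
\int_Y\phi\,\de\big(S^1_\#\Sigma^1_t-S^2_\#\Sigma^2_t\big)
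&=\int_C\phi\circ S^1\,\de(\Sigma^1_t-\Sigma^2_t)
+\int_C\big(\phi\circ S^1-\phi\circ S^2\big)\,\de\Sigma^2_t\\
&\le(1+2hLM)\,\delta(t).
\end{align*}
Proposition~\ref{pr:tangent} and the triangle inequality give
$\delta(t+h)\le(1+2hLM)\delta(t)+o(h)$ for a.e.\ $t$. Hence $\delta'\le2LM\delta$
almost everywhere, which proves the estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Let $Z$ be as in Section~\ref{sec:ex}. Integrate the identity
\[
\frac{\de}{\de s}\Phi(s,Z_s(y))
=\big(\partial_s\Phi+\rmD\Phi(b_{\Sigma_s})\big)(s,Z_s(y))
\]
with respect to $\de s\,\de\bar\Sigma(y)$; both sides are bounded by a multiple
of $\omega(y)$. This gives \eqref{eq:weak}, so $\Sigma$ is an Eulerian solution.
It is the only one, by Theorem~\ref{thm:eul} with $M=1$.
\end{proof}

\begin{remark}[Signed initial data]
Theorem~\ref{thm:eul} contains the uniqueness statements of
\cite[Theorems~5.1 and~5.3]{AFMS}. For the game \eqref{eq:fb}, signed solutions
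also exist. Let $\bar\Sigma\in\MM(C)$ satisfy
$m\coloneqq\int\omega\,\de|\bar\Sigma|<\infty$ and
$M\coloneqq|\bar\Sigma|(C)>0$. If $\Lambda=Z_\#\bar\Sigma$ with $Z\in K$, the
second component of $b_\Lambda(x,\sigma)$ is $g\sigma$, where $|g|\le M\kappa$
and $\int g\,\de\sigma=0$. Thus $Z+(\theta/M)A(Z)\in K$, and \eqref{eq:Alip}
holds with $|\bar\Sigma|$ in place of $\bar\Sigma$. Lemma~\ref{le:ode} again
provides $Z_t$, and $(Z_t)_\#\bar\Sigma$ is a signed solution by the last proof.
Therefore \cite[Theorem~5.1]{AFMS} holds without its $\rmC^1$ assumptions on $e$
and $J$.
\end{remark}

\appendix

\section{Interaction systems with a local step size}

Nothing above depends on this appendix. Sections~\ref{sec:ex} and \ref{sec:stab}
use only \eqref{eq:H1} and \eqref{eq:H2}, so they apply to any closed convex
subset $C$ of a separable Banach space. The abstract setting of
\cite[Theorem~4.1]{AFMS} is slightly wider than the game requires, since it
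replaces \eqref{eq:H2} by
\begin{equation}\label{eq:local}
\forall R>0\ \ \exists\,\theta_R>0:\qquad
y,y'\in C,\ \ \|y\|,\|y'\|\le R\quad\Longrightarrow\quad
y+\theta_Rf(y,y')\in C.
\end{equation}
A cut-off, like the one in \cite[Corollary~2.3]{MS}, recovers this case too.

\begin{proposition}
Assume \eqref{eq:H1} and \eqref{eq:local}. Then $\bY_\Sigma$ is well defined for
each continuous curve $\Sigma$ in $\PP_1(C)$, and each $\bar\Sigma\in\PP_1(C)$ is
the initial datum of a unique Lagrangian solution, which is also the unique
Eulerian one. For $s\le t$, solutions satisfy
$\Sigma_t=\bY_\Sigma(t,s,\cdot)_\#\Sigma_s$ and
$W_1(\Sigma^1_t,\Sigma^2_t)\le\ee^{2L(t-s)}W_1(\Sigma^1_s,\Sigma^2_s)$.
\end{proposition}

\begin{proof}
Write $\Omega(y,y')\coloneqq\omega(y)+\omega(y')$, choose $c$ with
$\|f\|\le c\,\Omega$, and let
\[
f_n\coloneqq\min\{1,(2-\Omega/n)_+\}\,f,\qquad
\tau_n(r)\coloneqq c\,r\,\mathbf 1_{\{r>n\}}.
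\]
Each $f_n$ is Lipschitz and, by convexity, satisfies \eqref{eq:H2} with
$\theta_{2n}$. Moreover $\|f_n\|\le c\,\Omega$ and $\|f-f_n\|\le\tau_n(\Omega)$.

Given a continuous curve $\Sigma$, let $y^n$ solve \eqref{eq:char} with $f_n$ in
place of $f$. Gronwall's lemma gives $\omega(y^n_t)\le R$, with $R$ independent
of $n$ and $t$. Hence
\[
\int_s^T\|\dot y^n_t-b_{\Sigma_t}(y^n_t)\|\,\de t\le
\int_s^T\!\int_C\tau_n(R+\omega)\,\de\Sigma_t\,\de t\to0.
\]
By Gronwall's lemma again, $y^n$ converges uniformly to a solution of
\eqref{eq:char}, and this solution is unique.

Next let $Z^n$ solve \eqref{eq:lift} with $f_n$ in place of $f$. Gronwall's
lemma, applied first to $\int\omega(Z^n_t)\,\de\bar\Sigma$ and then at each
point, gives $\omega(Z^n_t(y))\le R\,\omega(y)$, with a new $R$ independent of
$n,t,y$. Thus $Z^n$ solves \eqref{eq:lift} for $f$ up to an error bounded by
\[
\rho_n(y)\coloneqq\int_C\tau_n\big(R\,\Omega(y,y')\big)\,\de\bar\Sigma(y'),
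\]
which decreases to $0$ pointwise and in $L^1(\bar\Sigma)$. For $j\ge n$, the
function $p_t(y)\coloneqq\|Z^j_t(y)-Z^n_t(y)\|$ satisfies
\[
p_t(y)\le2T\rho_n(y)+L\int_0^t\Big(p_r(y)+\int_Cp_r\,\de\bar\Sigma\Big)\,\de r.
\]
The same two applications of Gronwall's lemma bound $p_t(y)$ by a fixed multiple
of $\rho_n(y)+\int\rho_n\,\de\bar\Sigma$. So, for each $y$, $Z^n_t(y)$ converges
uniformly in $t$ to some $Z_t(y)\in C$. By dominated convergence, $Z$ solves the
integral form of \eqref{eq:lift} and $\Sigma_t\coloneqq(Z_t)_\#\bar\Sigma$ is
continuous. Hence $\Sigma$ is a Lagrangian solution.

Uniqueness for \eqref{eq:char} gives
$\bY_\Sigma(t,0,\cdot)=\bY_\Sigma(t,s,\cdot)\circ\bY_\Sigma(s,0,\cdot)$, whence
$\Sigma_t=\bY_\Sigma(t,s,\cdot)_\#\Sigma_s$. The remaining claims follow from
Section~\ref{sec:stab}, started at time $s$, and from the proof of
Theorem~\ref{thm:main}(iv). Neither argument uses \eqref{eq:H2}.
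\end{proof}

\end{document}
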